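# The Most Dispersed Subset of Gaussian Points Can Be Found in Polynomial Time with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $N$ individuals with $d$ real traits each, one wishes to choose $M$ whose squared pairwise distances have the largest sum. This problem is NP-hard, and heuristics for it are commonly tested on random populations. We analyse it when the trait vectors are independent draws from a Gaussian law, for every non-zero covariance, every dimension and every $2\le M<N$. With probability at least $1-\delta$, at most $(N/\delta)^C$ subsets cannot be improved by a swap, and each of them is within $C\log(N/\delta)$ swaps of the optimum. Moreover, best-first search from any initial subset visits the exact optimum within $(N/\delta)^C$ steps, although it does not certify optimality. The constant $C$ is universal. The proof counts local optima together with their competitors, using the Brascamp–Lieb inequality. Rotational symmetry alone does not give such a result. For uniform points on the sphere, with $d^{20}\le N\le d^{O(1)}$ and $d^8\le M\le N/3$, an efficient exact algorithm would yield efficient quantum algorithms for approximating worst-case lattice problems.

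## 1. Introduction

Committees, survey panels and breeding stocks are often formed by choosing $M$ out of $N$ candidates so that those chosen differ from one another as much as possible. In operations research this is the *Maximum Diversity/Dispersion Problem* [1]. We consider the version in which the candidates are points of $\mathbb R^d$ and the objective is the sum of squared distances.

This version admits an approximation scheme [2], but solving it exactly is NP-hard already for $d=3$ [3]. For unrestricted $d$ it is strongly NP-hard: on the edge-incidence vectors of the vertices of a cubic graph, it contains the independent set problem. In practice one relies on heuristics, many of them based on swaps, and compares them on random instances [1]. For unsquared Euclidean distances, exact methods have also been observed to solve large instances of low dimension [4].

Cunden, Cuppone, Gramegna and Vivo [5] studied such random benchmarks analytically. For fixed $d$ and $M=\alpha N$, they derived the leading-order statistics of the optimum by mean-field and replica arguments. They argued that, for rotationally symmetric traits, the points outside a ball are asymptotically optimal. In dimension $d>1$ their simulations use a greedy heuristic, checked against exhaustive search at $N=10$, and they leave the analysis at finite $N,M$ open.

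A leading-order theory does not decide a basic question about a benchmark: *are its instances hard at all?* Many subsets share the optimal value to leading order, and the difficulty lies in telling them apart. In high dimension their interactions are those of a spin glass (Example 1 below), so one might expect a hard phase for some choice of $M$, $d$ or correlations between the traits.

In this paper we show that independent, identically distributed Gaussian populations have no such phase. With high probability the number of local optima is polynomial in $N$, they all lie within $O(\log N)$ swaps of the global optimum, and an elementary search finds that optimum in polynomial time. The bounds hold at finite $N$ and do not depend on $M$, $d$ or the covariance. We also show that, in a polynomial range of parameters and under a standard lattice assumption, normalising a standard Gaussian sample to unit length makes the problem hard.

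The closest algorithmic results we know are those of Beier and Vöcking on random knapsack and other binary programs [6, 7]. From that literature we take the idea that only items near a threshold are undecided. Their theory concerns linear objectives and constraints with independently perturbed coefficients, and ties smoothed polynomial time to pseudo-polynomial solvability. Here the objective is quadratic and its coefficients are dependent.

Counting local optima by a first moment goes back to Tanaka and Edwards [8]. Rigorous counts are known for the Sherrington–Kirkpatrick model, where the expected number is exponential [9], and for large-average submatrices [10]. Our main tool for handling the dependence is the Brascamp–Lieb inequality [11], in the form given by Chen, Dafnis and Paouris [12]. The hardness result uses the continuous learning with errors problem of Bruna, Regev, Song and Tang [13]. It follows the idea of Vafa and Vaikuntanathan [14] that balancing random vectors is as hard as lattice problems.

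### 1.1 Outline of the paper

Section 2 defines the problem and states the two theorems. Section 3 describes the geometry of a locally optimal subset. Section 4 proves the counting estimate at the centre of the argument, and Section 5 deduces Theorem 1 from it. Section 6 treats points on the sphere, and Section 7 gives conclusions. Two technical lemmas are proved in the Appendices.

## 2. Problem setting

### 2.1 $M$-dispersion and swaps

For points $X_1,\dots,X_N\in\mathbb R^d$ and a set $S\subset\{1,\dots,N\}$ of size $M$, let
$$D(S)=\sum_{\{i,j\}\subset S}|X_i-X_j|^2=M\sum_{i\in S}|X_i-x|^2-\Big|\sum_{i\in S}(X_i-x)\Big|^2, \tag{1}$$
where the second expression holds for every $x\in\mathbb R^d$. This is half the $M$-dispersion of [5].

Two $M$-subsets $S,T$ are at distance $|S\setminus T|$. They are *neighbours* if this distance is one, that is, if they differ by a swap. A *local optimum* is a subset with no neighbour of larger dispersion.

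If $M\ge2$ and the points are independent Gaussian with non-zero covariance, then $D(S)-D(T)$ is a non-zero polynomial in standard Gaussian variables whenever $S\neq T$. The values of $D$ are therefore almost surely distinct. We write $S^*$ for the maximiser.

> **Algorithm 1: best-first search.** Visit an arbitrary initial $M$-subset. At each step, consider all unvisited neighbours of all visited subsets, and visit the one with the largest dispersion. When stopped, return the best subset visited.

### 2.2 Main results

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $d\ge1$, $2\le M<N$ and $0<\delta<1$. Let $X_1,\dots,X_N$ be independent samples from a Gaussian law on $\mathbb R^d$ with any mean and any covariance $\Sigma\ne0$. With probability at least $1-\delta$:*

1. *there are at most $(N/\delta)^C$ local optima;*
2. *every local optimum is at distance at most $C\log(N/\delta)$ from $S^*$;*
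3. *for every initial subset, Algorithm 1 visits $S^*$ within $(N/\delta)^C$ steps.*

The algorithm uses only the pairwise distances and needs no knowledge of $\Sigma$. Stopped after $(N/\delta)^C$ steps, it performs $O(N^2d)+(N/\delta)^{O(1)}$ arithmetic operations and comparisons, and returns $S^*$ with probability at least $1-\delta$. Taking $\delta=1/N$ gives the statement in the title.

**Example 1 (Many independent traits).** Take the standard Gaussian law, and let $d\to\infty$ with $N$ fixed. By the central limit theorem, after centring and rescaling $D(S)$ converges to
$$(M-1)\sum_{i\in S}\eta_i+\sqrt2\sum_{\{i,j\}\subset S}\eta_{ij},$$
where all the $\eta$'s are independent standard normal variables. This is a Sherrington–Kirkpatrick model in a random field at fixed magnetisation. The conclusions of Theorem 1 depend only on the ordering of the values of $D$, so they hold for this model too. The variation in the norms $|X_i|$ produces the first sum, and it disappears if the vectors are normalised.

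**Theorem 2.** *Let $N(d)$ and $M(d)$ be integers computable in time polynomial in $d$, with $d^{20}\le N\le d^{O(1)}$ and $d^8\le M\le N/3$. Suppose that, for all large $d$, a randomised polynomial-time algorithm finds with probability at least $1/2$ an optimal $M$-subset of $N$ independent uniform points on the unit sphere of $\mathbb R^d$. Then there are polynomial-time quantum algorithms that approximate the lattice problems GapSVP and SIVP within polynomial factors in the worst case.*

## 3. Geometry of a locally optimal subset

### 3.1 Leading and trailing traits

If $\min(M,N-M)<16$, there are at most $N^{15}$ subsets, all within distance $15$ of each other, and Theorem 1 is trivial. We therefore assume $M,N-M\ge16$, and put
$$s=\log(N/\delta),\qquad L=4\lceil As\rceil,\qquad \Theta=\sqrt A/24 .$$
Here $A$ is a large universal constant, which will be fixed in Section 5. **The letters $c,C,C_0,C_1,\dots$ denote positive universal constants that do not depend on $A$.** The unnumbered ones may change from line to line.

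After a translation and a rotation, the mean is zero and $\Sigma=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d)$. We may assume $d>L$ and $\lambda_d>0$. Indeed, append zero coordinates and add independent Gaussian noise of variance $\varepsilon$ to every coordinate. Almost surely, the ordering of the values of $D$ is unchanged for small $\varepsilon$, and our bounds will not depend on $\varepsilon$.

Set $\mu_j=\min(\lambda_{4j},\lambda_L)$ for $1\le j\le d/4$, and rescale the points so that
$$\sum_j\mu_j^2=8s. \tag{2}$$
Write $X_i=(X_i',X_i'')$, where $X_i'$ consists of the first $L$ coordinates. Let $\Sigma',\Sigma''$ be the covariances of the two parts, and let $\tau=\operatorname{tr}\Sigma''$. We have $\mu_j=\lambda_L$ for $j\le L/4$, and $\lambda_q\le\mu_{\lfloor q/4\rfloor}$ for $q>L$. Hence
$$\lambda_L^2\le 8/A,\qquad \operatorname{tr}\big[(\Sigma'')^2\big]\le32s. \tag{3}$$

Let $\xi,\tilde\xi$ be independent $N(0,\Sigma'')$ vectors, and let $\zeta$ be any of $|\xi|^2-\tau$, $\xi\cdot\tilde\xi$ or $\xi\cdot\Sigma''\xi$. For $|z|\le2\Theta$ we have $4|z|\lambda_L\le1$, so the explicit Gaussian moment generating functions give
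$$\log\mathbb E e^{z\zeta}\le C(1+z^2)s . \tag{4}$$

Let $\mathcal G$ be the event that, for all $i,j$,
$$X_i'\cdot(\Sigma')^{-1}X_i'\le10L,\qquad |X_i''\cdot X_j''-\tau\mathbf 1_{i=j}|\le L,\qquad X_i''\cdot\Sigma''X_i''\le L,$$
and that $|X_i'-X_j'|^2\ge\lambda_1e^{-L}$ for all $i\ne j$. The first condition fails with probability $\Pr(\chi^2_L>10L)\le e^{-L}$. The next two fail with probability at most $2e^{Cs-L}$ each, by (4). The last fails with probability at most $e^{-L/2}$, by considering the first coordinate. A union bound gives $\Pr(\mathcal G)\ge1-\delta/2$ for large $A$.

For a linear combination $u=\sum_j\alpha_jX_j''$, write $\kappa(u)=\sum_j\alpha_j^2$. On $\mathcal G$, whenever $\sum_j|\alpha_j|\le2$,
$$\big||u|^2-\tau\kappa(u)\big|\le4L,\qquad u\cdot\Sigma''u\le4L. \tag{5}$$

### 3.2 Local fields and the threshold

Let $S$ be an $M$-subset with centroid $m=(m',m'')$. Define the *local fields*
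$$Y_i=|X_i-m|^2-\begin{cases}(1-1/M)\,\tau,& i\in S,\\ (1+1/M)\,\tau,& i\notin S.\end{cases}$$
Let $j_0\notin S$ be the unselected index with the largest field, which is almost surely unique. We call it the *pivot*, and put
$$t=Y_{j_0},\qquad \ell=L+|t|,\qquad \theta=L/\ell\le1.$$
On $\mathcal G$, (5) gives $\big|Y_i-|X_i'-m'|^2\big|\le4L$ for all $i$. Consequently $t\ge-4L$, and
$$|X_i'-X_j'|^2\le16L+2Y_i+2Y_j,\qquad |X_i-X_j|^2\le2\tau+20L+2Y_i+2Y_j. \tag{6}$$

Let $T\ne S$ be another $M$-subset, which we call a *competitor*. Write
$$I=S\setminus T,\quad J=T\setminus S,\quad k=|I|=|J|,\quad V=\sum_{j\in J}X_j-\sum_{i\in I}X_i .$$
Taking $x=m$ in (1) gives the exchange identity
$$\begin{aligned}D(S)-D(T)&=M\sum_{i\in I}|X_i-m|^2-M\sum_{j\in J}|X_j-m|^2+|V|^2\\&=M\sum_{i\in I}Y_i-M\sum_{j\in J}Y_j+|V|^2-2k\tau .\end{aligned} \tag{7}$$

Suppose that $\mathcal G$ holds and that $S$ is a local optimum. Apply (7) to the swap of $i\in S$ with $j_0$, and use (6). This gives $0\le(M+2)(Y_i-t)+20L+4t$. Thus the fields almost separate $S$ from its complement:
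$$Y_i\ge t-20\ell/M\quad(i\in S),\qquad Y_j\le t\quad (j\notin S). \tag{8}$$
Define the *cost* of the competitor by
$$R=M\sum_{i\in I\cup J}|Y_i-t| .$$
Then (7) and (8) imply
$$D(S)-D(T)\ge R-40k\ell+|V|^2-2k\tau. \tag{9}$$

### 3.3 The interaction term

The term $|V|^2-2k\tau$ can be negative, so it can offset the cost. To control it, divide the indices into the groups
$$G_1=S\cap T,\qquad G_2=I,\qquad G_3=J\setminus\{j_0\},\qquad G_4=\{j_0\},$$
and the remaining set $B$. For each non-empty group, put $g_a=|G_a|^{-1/2}\sum_{i\in G_a}X_i''$. Let $\Delta$ be the largest of the numbers
$$|g_a\cdot g_b-\tau\mathbf 1_{a=b}|,\qquad g_a\cdot\Sigma''g_a .$$
If $u=\sum_a\gamma_ag_a$, then $\kappa(u)=\sum_a\gamma_a^2$. Since there are at most four groups,
$$\big||u|^2-\tau\kappa(u)\big|\le4\Delta\kappa(u),\qquad u\cdot\Sigma''u\le4\Delta\kappa(u). \tag{10}$$
The vector $V''$ is such a combination, with $\kappa(V'')=2k$. Hence
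$$|V|^2-2k\tau\ge-8k\Delta. \tag{11}$$

## 4. Counting local optima and their competitors

The following estimate shows both that cheap competitors are few and that a large interaction requires a large cost.

**Proposition 3.** *Let $\Psi=\sqrt{\theta R}+\theta R/M$. There are universal constants $C_1,C$ such that, for all large $A$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{S\text{ local optimum}}\ \sum_{T\ne S}\exp\big(k+\Theta\Delta-C_1\Psi\big)\Big]\le e^{CL}.$$

The idea is that, if the fields were independent, the probabilities of (8) would sum over $S$ like the terms of a binomial expansion. We condition on a few sums of points and show that the remaining dependence costs only a factor $e^{C(L+\Delta)}$ in total. This requires comparing the tails of the fields with a relative error of order $(L+\Delta)/n$ per point, for a group of size $n$.

### 4.1 Conditioning on the group sums

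Fix a deterministic triple $(S,T,j_0)$ with $T\ne S$ and $j_0\notin S$. Define $t=Y_{j_0}$, and then $\ell,\theta,R,\Delta$ as above, whether or not $j_0$ is the pivot. The $g_a$ are now independent $N(0,\Sigma'')$ vectors, so (4) gives
$$\mathbb E e^{2\Theta\Delta}\le e^{CL}. \tag{12}$$

Let $\mathcal F$ be the $\sigma$-field generated by $m'$, $X_{j_0}$ and the $g_a$. It determines $m,t,\ell,\theta$ and $\Delta$. Conditionally on $\mathcal F$, the points are jointly Gaussian, with the following properties.

- The leading parts are independent of the trailing parts.
- The points in $B$ are independent $N(0,\Sigma)$ vectors, independent of all the others.
- The vector $X_i'-m'$ has law $N(0,(1-1/M)\Sigma')$ for $i\in S$, and law $N(-m',\Sigma')$ for $i\in G_3$.
- For $i\in G_a$, with $a\le3$ and $n=|G_a|\le M$, the vector $X_i''-m''$ has law $N(u_a,(1-1/n)\Sigma'')$, where $u_a=n^{-1/2}g_a-m''$.

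A direct computation gives
$$\kappa(u_a)=\frac1n-\frac1M\quad(a=1,2),\qquad \kappa(u_3)=\frac1n+\frac1M,\qquad\kappa(m'')=\frac1M. \tag{13}$$

We use the following form of the Brascamp–Lieb inequality [12, Theorem 1(i)]. Let $Z_1,\dots,Z_r$ be jointly Gaussian vectors with block covariance matrix $K=(K_{ij})$. If $K\preceq\operatorname{diag}(p_1K_{11},\dots,p_rK_{rr})$, then for non-negative measurable $f_i$,
$$\mathbb E\prod_if_i(Z_i)\le\prod_i\big(\mathbb Ef_i(Z_i)^{p_i}\big)^{1/p_i}.$$
The inequality is stated there for centred vectors, but the means can be absorbed into the $f_i$.

In our setting, the joint conditional covariance is at most $\operatorname{diag}(\Sigma,\dots,\Sigma)$. A point in a group of size $n\ge2$ has conditional covariance at least $(1-1/n)\Sigma$, so we may give it the exponent $n/(n-1)$. Thus, for $\mathcal F$-measurable choices of functions $0\le f_a\le1$,
$$\mathbb E\Big[\prod_{a\le3}\prod_{i\in G_a}f_a(Y_i)\,\Big|\,\mathcal F\Big]\le\prod_{a\le3:\ |G_a|\ge2}\mathbb E\big[f_a(Y_{i_a})\,\big|\,\mathcal F\big]^{|G_a|-1}, \tag{14}$$
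where $i_a$ is any member of $G_a$. Compared with independence, only one factor per group is lost.

### 4.2 One-point estimates

For a real random variable $Y$, define its *raised tail* by
$$H_Y(y)=\Pr(Y>y)+e^{-s}.$$
The next lemma is proved in Appendix A. Dots denote derivatives, and all Gaussian vectors in it have independent coordinates.

**Lemma 4.**

*(a) Shifting a centred Gaussian vector, or increasing its variances, changes the law of its squared norm by adding an independent non-negative variable. Suppose that the vector has covariance at most $\Sigma''$ and is shifted by $u$. Then the added variable $U_u$ satisfies*
$$\log\mathbb Ee^{zU_u}\le z|u|^2+4z^2\,u\cdot\Sigma''u\qquad(|z|\le5).$$
*If the covariance is increased from $(1-1/n)\Sigma''$ to $\Sigma''$, with $n\geq2$, the added variable $U^{(n)}$ satisfies $\log\mathbb Ee^{zU^{(n)}}\le z\tau/n+Cs/n$ for $|z|\le5$.*

*(b) Let $Y$ be a constant plus the squared norm of a Gaussian vector in $\mathbb R^d$, with any mean and with variances at least $\lambda_q/2$. Then $|\dot H_Y|\le2H_Y$ and $|\ddot H_Y|\le12H_Y$.*

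*(c) For such a $Y$, let $U$ be independent of $Y$, with $\mathbb Ee^{\pm5U}\le e^\varepsilon$. Then $e^{-\varepsilon}H_Y\le H_{Y+U}\le e^{\varepsilon}H_Y$.*

In the rest of this subsection, all laws are conditional on $\mathcal F$. Let $\xi\sim N(0,\Sigma)$ be a fresh point, and put
$$Y_\circ=|\xi-m|^2-(1+1/M)\tau,\qquad p=\Pr(Y_\circ>t),\qquad h=p+e^{-s}.$$
The field of each point in $B$ has the law of $Y_\circ$.

Let $\mathcal G_0\in\mathcal F$ be the event that $t\ge-4L$, that $m'\cdot(\Sigma')^{-1}m'\le10L$, and that each $u_a$ satisfies (5). It contains $\mathcal G$.

**Lemma 5.** *Let $i\in G_a$, with $a\le3$ and $n=|G_a|\ge2$, and write $H_i=H_{Y_i}$. On $\mathcal G_0$,*
$$H_i(t)\le e^{C(L+\Delta)/n}\,h, \tag{15}$$
$$H_i(t-y/\theta)\le e^{Cy}H_i(t+y/\theta)\qquad\text{for all }y\ge1/M. \tag{16}$$

*Proof.* Write $Y_i=|X_i'-m'|^2+Q$. The two terms are independent. By Lemma 4(a) and (13), $Q$ has the law of the independent sum
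$$(1-1/n)(|\xi''|^2-\tau)+\big(U_{u_a}-\tau\kappa(u_a)\big). \tag{17}$$

*Proof of (15).* Put
$$W=|\xi'-m'|^2+(1-1/n)(|\xi''|^2-\tau).$$
By Lemma 4(a), $|X_i'-m'|^2$ is stochastically dominated by $|\xi'-m'|^2$. Hence $Y_i$ is stochastically dominated by the independent sum $W+(U_{u_a}-\tau\kappa(u_a))$. The same lemma shows that $Y_\circ$ has the law of the independent sum
$$W+\big(U^{(n)}-\tau/n\big)+\big(U_{-m''}-\tau/M\big).$$
By Lemma 4(a), (10) and (13), each of the three bracketed perturbations $U$ of $W$ satisfies $\log\mathbb Ee^{\pm5U}\le C(s+\Delta)/n$. Applying Lemma 4(c) to $W$ twice gives
$$H_i(t)\le e^{C(s+\Delta)/n}H_W(t)\le e^{C(s+\Delta)/n}h.$$

*Proof of (16).* On $\mathcal G_0$, formula (17), together with (4), (5) and Lemma 4(a), gives $\log\mathbb Ee^Q\le CL$. Therefore $\Pr(Q>C_0L)\le e^{-L}$ for some $C_0\ge1$.

If $t\le4C_0L$, then $1/\theta\le C$, and (16) follows from $|\dot H_i|\le2H_i$. If $y\ge L/8$, it follows from $e^{-s}\le H_i\le2$.

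It remains to treat $t>4C_0L$ and $y<L/8$. In this case $\ell\le2t$, so
$$y/\theta\le2ty/L\le t/4.$$
Put $\varepsilon=4y/L\le 1/2$. Suppose that $Y_i>t-y/\theta$ and $Q\le t/4$. Then $|X_i'-m'|^2>t/2$. Multiplying $X_i'-m'$ by $1+\varepsilon$ therefore increases $Y_i$ by at least $\varepsilon t\ge2y/\theta$, which takes it above $t+y/\theta$.

Let $w\in\mathbb R^L$ be the vector $X_i'-m'$ with each coordinate divided by its standard deviation. It has identity covariance, and its mean has squared norm at most $10L$. Thus $\Pr(|w|^2>40L)\le e^{-L}$. On $|w|^2\le40L$, the dilation $w\mapsto(1+\varepsilon)w$ decreases the density by a factor of at most $e^{C\varepsilon L}$, and its Jacobian is at least one. Changing variables gives
$$\Pr(Y_i>t-y/\theta)\le e^{Cy}\Pr(Y_i>t+y/\theta)+2e^{-L}.$$
Finally, $2e^{-L}\le e^{-s}/M\le(e^{Cy}-1)e^{-s}$, which proves (16). ∎

We need two consequences, both valid on $\mathcal G_0$. Taking $y=20L/M$ in (16), and using (15) and $n\le M$, gives
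$$\Pr(Y_i\ge t-20\ell/M)\le e^{C(L+\Delta)/n}h. \tag{18}$$
Next, (16) implies $\Pr(\theta|Y_i-t|\le y)\le(e^{Cy}-1)H_i(t)$ for $y\ge1/M$. For every $y\ge0$, this probability is therefore at most $C_2(y+1/M)e^{C_2y}H_i(t)$. Integrating against $\beta e^{-\beta y}\,dy$ and using (15), we obtain
$$\mathbb Ee^{-\beta\theta|Y_i-t|}\le C\Big(\frac1\beta+\frac1M\Big)e^{C(L+\Delta)/n}h\qquad(\beta\ge2C_2). \tag{19}$$

### 4.3 Proof of Proposition 3

Keep the triple $(S,T,j_0)$ fixed, and let $\rho\ge k$ be an integer. Let $\mathcal E_\rho$ be the event that $\mathcal G$ holds and
$$Y_i\ge t-20\ell/M\quad(i\in G_1),\qquad Y_j\le t\quad(j\in B),\qquad\theta R\le\rho .$$

*The probability for one triple.* Choose $\beta=2C_2+Mk/\rho$. Then $1/\beta+1/M\le2\rho/(Mk)$. Since $Y_{j_0}=t$, we also have
$$\mathbf 1_{\theta R\le\rho}\le e^{k+2C_2\rho/M}\prod_{i\in G_2\cup G_3}e^{-\beta\theta|Y_i-t|}.$$
Apply (14), using (18) for $G_1$ and (19) for $G_2$ and $G_3$. The points in $B$ contribute $(1-p)^{|B|}$. This gives
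$$\Pr(\mathcal E_\rho\mid\mathcal F)\le e^{k+C(L+\Delta+\rho/M)}\Big(\frac{C\rho}{Mk}\Big)^{\nu_1}h^{\nu_2}(1-p)^{|B|},$$
where
$$2k-3\le\nu_1\le2k,\qquad N-|B|-4\le\nu_2\le N-|B|.$$
Since $\rho/(Mk)\ge1/M$ and $h\ge e^{-s}$, we may replace $\nu_1$ by $2k$ and $\nu_2$ by $N-|B|$ at the price of a factor $M^3e^{4s}\le e^{CL}$.

*The number of triples.* The number $\mathcal T_k$ of triples with a given $k$ satisfies
$$\mathcal T_k\le N\binom N{M+k}\frac{(M+k)!}{(M-k)!\,k!\,k!}\le N^2\binom N{|B|}\Big(\frac{2eM}k\Big)^{2k}.$$
The last step uses $N-|B|\in\{M+k,M+k+1\}$. The binomial coefficient now cancels against the probabilities:
$$\binom N{|B|}h^{N-|B|}(1-p)^{|B|}\le(h+1-p)^N=(1+e^{-s})^N\le e.$$
Consequently,
$$\begin{aligned}\mathcal T_k\Pr(\mathcal E_\rho\mid\mathcal F)&\le e^{C(L+\Delta+\rho/M)}\Big(\frac{C\rho}{k^2}\Big)^{2k}\\&\le\exp\big(C(L+\Delta+\sqrt\rho+\rho/M)-2k\big).\end{aligned}$$
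In the second line we used $(x/k)^k\le e^x$, with $x$ a constant multiple of $\sqrt\rho$.

*Summation.* Multiply by $e^{\Theta\Delta}$ and take expectations. For large $A$ we have $\Theta+C\le2\Theta$, so (12) applies. Summing over the triples with a given $k$, we obtain
$$\sum_{(S,T,j_0)}\mathbb E\big[\mathbf 1_{\mathcal E_\rho}e^{\Theta\Delta}\big]\le\exp\big(C_3(L+\sqrt\rho+\rho/M)-2k\big). \tag{20}$$

On $\mathcal G$, take a local optimum $S$, its pivot $j_0$ and a competitor $T$. By (8), this triple satisfies $\mathcal E_\rho$ with $\rho=\max(k,\lceil\theta R\rceil)$. For this value of $\rho$ we have $\theta R\ge\rho-k$, and hence
$$\Psi\ge\sqrt\rho+\rho/M-\sqrt k-1.$$
Take $C_1=C_3+1$. By (20), the expectation in Proposition 3 is at most
$$e^{C_3L}\sum_{k\ge1}\sum_{\rho\ge k}\exp\big(-k+C_1\sqrt k+C_1-\sqrt\rho\big)\le e^{CL}.\qquad∎$$

## 5. Analysis of the search algorithm

We now prove Theorem 1. From here on, fields and costs refer to $S=S^*$, so $t,\ell,\theta$ do not depend on the competitor. Write $k(T)$ for the distance from $T$ to $S^*$, and call $\mathcal D(T)=D(S^*)-D(T)$ its *deficit*.

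By Proposition 3 and Markov's inequality, with probability at least $1-\delta/2-e^{-L}\ge1-\delta$, the event $\mathcal G$ holds and
$$\sum_{T\ne S^*}\exp\big(k+\Theta\Delta-C_1\Psi\big)\le e^{CL}. \tag{21}$$
The rest of the argument is deterministic.

### 5.1 The deficit controls the cost

Each term of (21) is at most $e^{CL}$, so every competitor satisfies
$$k+\Theta\Delta\le C_1\Psi+CL. \tag{22}$$
Since $\theta\le1$ and $k\le M$, we have $C_1\Psi\le k+CR/k$. Hence $\Theta k\Delta\le C(R+kL)$.

The constant here does not depend on $A$, whereas $\Theta=\sqrt A/24$. We now fix $A$ so large that all the earlier requirements hold and $8k\Delta\le R/4+kL$. Then (11) and (9) give
$$|V|^2-2k\tau\ge-\frac R4-k\ell,\qquad R\le\frac43\mathcal D(T)+55k\ell. \tag{23}$$

### 5.2 A good swap towards the optimum

**Claim.** *Every $T\ne S^*$ has a neighbour $T^+$ with $k(T^+)=k(T)-1$ and*
$$\mathcal D(T^+)\le\Big(1-\frac1{2k(T)}\Big)\mathcal D(T)+42\ell. \tag{24}$$

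Match the elements $i\in I$ with the elements $j\in J$ in any way. For each matched pair, let $T_{ij}$ be obtained from $T$ by replacing $j$ with $i$. Apply the first line of (7) with $T$ as the base set, once for the competitor $S^*$ and once for each $T_{ij}$. Comparing these identities gives
$$\sum_{\text{pairs}}\big(D(T_{ij})-D(T)\big)=\mathcal D(T)+|V|^2-\sum_{\text{pairs}}|X_i-X_j|^2 .$$
By (6) and $M\ge16$, the last sum is at most $2k\tau+20k\ell+R/8$. By (23), the right-hand side is therefore at least
$$\mathcal D(T)-\tfrac38R-21k\ell\ \ge\ \tfrac12\mathcal D(T)-42k\ell.$$
The best of the $k$ swaps satisfies (24), which proves the claim.

### 5.3 Local optima

Suppose that a competitor has $\mathcal D(T)\le168k\ell$. By (23), $\theta R\le CkL$, so $\Psi\le C(\sqrt{kL}+L)$. Then (22) forces $k\le C_4L$. Writing $k_*=\min(M,C_4L)$, we have shown that
$$\mathcal D(T)\le168\,k(T)\,\ell\quad\Longrightarrow\quad k(T)\le k_*. \tag{25}$$

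Next, suppose that $\mathcal D(T)\le168k_*\ell$. Then $\theta R\le CL(k+k_*)$, and again $\Psi\le C(\sqrt{kL}+L)$. Hence $C_1\Psi\le k+CL$, so $T$ contributes at least $e^{-CL}$ to (21). It follows that
$$\#\{T:\mathcal D(T)\le168k_*\ell\}\le e^{CL}. \tag{26}$$

By (24), a local optimum $T\ne S^*$ has $\mathcal D(T)\le84k(T)\ell$. Since $L\le8A\log(N/\delta)$, assertions 1 and 2 of Theorem 1 follow from (25) and (26).

### 5.4 Number of steps

On $\mathcal G$, all squared pairwise distances lie in an interval of length $CL(1+\lambda_1)$. Every deficit is therefore at most $CM^2L(1+\lambda_1)$. Applying (6) to two unselected points gives $\lambda_1e^{-L}\le16\ell$. Hence every deficit is at most $e^{CL}\ell$.

Let $T$ be the best subset visited so far, and suppose that $\mathcal D(T)>168k(T)\ell$. By (24), its neighbour $T^+$ has deficit at most $(1-1/(4M))\mathcal D(T)$. This neighbour is unvisited, so the next subset visited is at least as good. Within $CML$ steps, the algorithm thus visits a subset $T_0$ with $\mathcal D(T_0)\le168k(T_0)\ell$. By (25), $k(T_0)\le k_*$.

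Consider the path $T_0,T_0^+,T_0^{++},\dots$, which ends at $S^*$. All its members have $k\le k_*$. By (24) and induction, they all have deficit at most $168k_*\ell$.

Until $S^*$ is visited, some member of this path is an unvisited neighbour of a visited subset. Every subset visited during this period therefore belongs to the family counted in (26). No subset is visited twice, so the period lasts at most $e^{CL}$ steps. This proves assertion 3, and completes the proof of Theorem 1. ∎

## 6. Traits on the sphere

For unit vectors, (1) becomes $D(S)=M^2-|\sum_{i\in S}X_i|^2$. The most dispersed subset is thus the one with the shortest sum. The following lemma is proved in Appendix B.

**Lemma 6.** *For $N,M$ as in Theorem 2 and independent uniform points on the sphere, with probability $1-o(1)$ as $d\to\infty$, some $M$-subset has $|\sum_{i\in S}X_i|\le d^{-2}$.*

We recall the problem of *continuous learning with errors*, $\mathrm{CLWE}_{\beta,\gamma}$. One receives polynomially many independent samples $(y,z)$, with $y\sim N(0,I_d/2\pi)$. The task is to distinguish between two cases:

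- $z$ is uniform on $\mathbb R/\mathbb Z$ and independent of $y$;
- $z=\gamma\,y\cdot w+e\bmod1$, where $w$ is a uniformly random unit vector common to all samples, and $e\sim N(0,\beta^2/2\pi)$ is independent noise.

As usual, real numbers are accessed to polynomially many bits.

Bruna, Regev, Song and Tang [13] proved the following. Suppose that $0<\beta<1$, $\gamma\ge2\sqrt d$, and $\gamma/\beta$ is polynomially bounded in $d$. Then a polynomial-time algorithm for $\mathrm{CLWE}_{\beta,\gamma}$ yields polynomial-time quantum algorithms approximating GapSVP and SIVP within polynomial factors in the worst case.

*Proof of Theorem 2.* Take $\gamma=2\sqrt d$, $\beta=1/N$ and $r_0=\sqrt{d/2\pi}$. Draw $N^4$ samples, and keep the first $N$ that satisfy $\big||y|-r_0\big|\le N^{-2}$. Each sample passes this test with probability at least $cN^{-2}$, so enough of them pass with probability $1-o(1)$.

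The directions $X_i=y_i/|y_i|$ are independent and uniform on the sphere. Run the assumed algorithm on them, and let $S$ be its output. Accept if $S$ is an $M$-subset and $\sum_{i\in S}z_i$ is within $1/20$ of an integer.

In the uniform case, the $z_i$ are independent of $S$, so we accept with probability at most $1/10$.

In the other case, Lemma 6 shows that, with probability at least $1/2-o(1)$,
$$\gamma\Big|\sum_{i\in S}y_i\Big|\le2\sqrt d\,\big(r_0d^{-2}+N^{-1}\big)=o(1).$$
The errors are independent of $S$, and their sum has variance at most $N\beta^2=o(1)$. We therefore accept with probability at least $1/2-o(1)$, whatever the vector $w$. Repetition amplifies this gap and solves $\mathrm{CLWE}_{\beta,\gamma}$ in polynomial time. ∎

## 7. Conclusion and Outlook

For independent and identically distributed Gaussian traits, no choice of dimension, covariance or subset size makes the maximal $M$-dispersion hard on typical instances. A search based only on swaps finds the exact optimum in polynomial time with high probability. In particular, the finite-$N,M$ law of the maximal dispersion, which [5] leaves open, can be sampled to total variation accuracy $\delta$ with a number of arithmetic operations polynomial in $N$, $d$ and $1/\delta$.

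Normalised Gaussian samples provide a benchmark of the opposite kind. In the range of Theorem 2, their optimal value is within $d^{-4}$ of $M^2$ with high probability, yet finding an optimal subset is hard under a standard lattice assumption.

Several questions remain. We have not optimised the exponent in Theorem 1, and the value given by the proof is too large to predict practical running times. The algorithm does not certify its answer, and we do not know whether efficiently checkable certificates typically exist for all $M$ and $d$. Finally, the proof uses both the Gaussian law and the squared distance. It would be interesting to obtain bounds uniform in the dimension for traits uniform in a cube, for unsquared distances, and for individuals with different means.

## Appendix A. Gaussian quadratic forms: proof of Lemma 4

**(a)** Let $\eta$ be centred Gaussian, with independent coordinates of variances $\sigma_q^2>0$. Then
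$$\mathbb Ee^{z|u+\eta|^2}=\mathbb Ee^{z|\eta|^2}\,\exp\Big(\sum_q\frac{zu_q^2}{1-2z\sigma_q^2}\Big).$$
The last factor is the moment generating function of a non-negative variable $U_u$. For each $q$, this variable contains a Poisson number, of mean $u_q^2/(2\sigma_q^2)$, of independent exponential terms of mean $2\sigma_q^2$.

Increasing the variances amounts to adding an independent random shift. Averaging over that shift gives the decomposition in this case too.

For $|z|\le5$ and large $A$, (3) gives $4|z|\lambda_L\le1$. Hence, for $\sigma_q^2\le\lambda_L$,
$$\frac z{1-2z\sigma_q^2}\le z+4z^2\sigma_q^2,$$
which proves the bound on $U_u$. Similarly, using $\log(1+x)\le x$ and (3),
$$\log\mathbb Ee^{zU^{(n)}}=\frac12\sum_{q>L}\log\Big(1+\frac{2z\lambda_q/n}{1-2z\lambda_q}\Big)\le\frac{z\tau+128z^2s}n.$$

**(b)** The four coordinates $4j-3,\dots,4j$ have variances at least $\mu_j/2$. Also, $(\mu_j/2)\chi_4^2$ is a sum of two independent exponentials of mean $\mu_j$. By (a), $Y$ therefore has the law of $Q_1+Q_2$ plus an independent variable. Here $Q_1,Q_2$ are independent copies of
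$$Q=\sum_j\mu_jE_j,$$
where the $E_j$ are independent standard exponentials. The required inequalities are preserved under adding an independent variable, so it suffices to prove them for $H=H_{Q_1+Q_2}$.

The density $f$ of $Q$ is log-concave. It is continuously differentiable, since the sum has at least three terms. We first show that
$$f\le2H_Q. \tag{A.1}$$

By log-concavity, the hazard rate $f(y)/\Pr(Q>y)$ is non-decreasing. Let $y_*$ be the infimum of the points at which it exceeds $2$. Then (A.1) holds for $y<y_*$, so we may suppose that $y_*$ is finite. For $x\ge0$ we have $\Pr(Q>y_*+x)\le e^{-2x}$, and thus $\mathbb Ee^Q\le2e^{y_*}$.

Let $\Lambda(z)=\log\mathbb Ee^{zQ}$. By (2), $\ddot\Lambda\ge8s$ on $[0,1]$. Therefore
$$\Lambda(1/2)\le\tfrac12\Lambda(1)-s\le\tfrac12y_*+\log\sqrt2-s.$$
A log-concave density on the line with variance at least one is bounded by one [15, Lemma 5.5]. This applies to $f$, and to the tilted density $f(y)e^{y/2-\Lambda(1/2)}$, whose variance is $\ddot\Lambda(1/2)$. For $y\ge y_*$ we obtain
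$$f(y)\le e^{\Lambda(1/2)-y/2}\le\sqrt2e^{-s},$$
which completes the proof of (A.1).

Since $f$ is unimodal and $H_Q$ is non-increasing,
$$\int_y^\infty|\dot f|\le2\sup_{[y,\infty)}f\le4H_Q(y),\qquad\int_{\mathbb R}|\dot f|\le2.$$
Now $|\dot H|=f*f\le2H$ by (A.1). Moreover,
$$\begin{aligned}|\ddot H(y)|&\le2\int|\dot f(x)|\big(\Pr(Q_2>y-x)+e^{-s}\big)\,dx\\&\le2\,\mathbb E\int_{y-Q_2}^\infty|\dot f|+4e^{-s}\le8H(y)+4e^{-s}\le12H(y).\end{aligned}$$

**(c)** By (b), both $\phi=H_Y$ and $\phi=1/H_Y$ satisfy $|\dot\phi|\le5\phi$ and $\ddot\phi\le25\phi$. Variation of constants then gives, for all real $x$,
$$\phi(y-x)\le\phi(y)\cosh5x-\tfrac15\dot\phi(y)\sinh5x.$$
The right-hand side is $\phi(y)$ times a convex combination of $e^{5x}$ and $e^{-5x}$. Hence $\mathbb E\phi(y-U)\le e^\varepsilon\phi(y)$.

Since $H_{Y+U}(y)=\mathbb EH_Y(y-U)$, the choice $\phi=H_Y$ gives the upper bound. The choice $\phi=1/H_Y$, together with Jensen's inequality, gives the lower bound. ∎

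## Appendix B. Subsets with a short sum: proof of Lemma 6

Let $r=2\lfloor d^8/2\rfloor$, and set aside a reserve of $n=d^{18}$ points. We first choose $M-r$ of the other points so that their sum is moderately short. We then cancel this sum with $r$ points from the reserve.

*First stage.* For large $d$, the points outside the reserve contain $M-r$ disjoint pairs. Process these in order. From each pair, choose the point $x$ having the smaller inner product with the current sum $y$.

For $y\ne0$,
$$|y+x|\le|y|+\frac{x\cdot y}{|y|}+\frac1{2|y|},$$
and the middle term has conditional mean at most $-c/\sqrt d$. Thus, whenever $|y|\ge C\sqrt d$, the increment of $|y|$ has conditional mean at most $-c/\sqrt d$. Its absolute value is always at most one.

For $z$ a small constant multiple of $d^{-1/2}$, it follows that
$$\mathbb Ee^{z|y+x|}\le(1-c/d)\,\mathbb Ee^{z|y|}+C.$$
Hence $\mathbb Ee^{z|y|}\le Cd$ at every step, and the final sum satisfies $|y|\le d$ with probability $1-o(1)$. We condition on such a $y$.

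*Second stage.* Let $\omega\sim N(0,d^8I_d)$, and define
$$\psi(v)=e^{-d^8|v|^2/2}=\mathbb E\cos(\omega\cdot v),\qquad\varphi(\omega)=\mathbb E_{X_1}\cos(\omega\cdot X_1),\qquad a=\mathbb E\varphi(\omega)^r.$$
Since $r$ is even, $\varphi^r\ge0$. Also $\varphi(\omega)^r\ge1/2$ for $|\omega|\le1/r$. For large $d$ this gives
$$a\ge e^{-Cd\log d}\ge2^{-r}.$$

For $d\ge3$, a coordinate of $X_1$ has a symmetric unimodal density. It is therefore a mixture of uniform laws on intervals $[-b,b]$, and $b\ge c/\sqrt d$ with probability at least $1/2$. Using $|\sin x/x|\le1-c\min(x^2,1)$, we obtain
$$|\varphi(\omega)|\le1-cd^{-5}\qquad(|\omega|\ge d^{-2}).$$
In this region $\varphi^r\le e^{-cd^3}=o(a)$. In the complementary region, $\cos(\omega\cdot y)\ge1-d^{-2}$.

For an $r$-subset $P$ of the reserve, let $v_P$ be the sum of its points. Let $Z$ be the average of $\psi(y+v_P)$ over all such $P$. The preceding estimates give
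$$\mathbb EZ=\mathbb E\big[\varphi(\omega)^r\cos(\omega\cdot y)\big]=(1-o(1))a.$$

If $|P\cap\tilde P|=j$, then conditionally on the points of $P$, the mean of $\psi(y+v_{\tilde P})$ is at most
$$\mathbb E|\varphi(\omega)|^{r-j}\le a^{1-j/r}\le2^ja.$$
Averaging over independent uniform choices of $P$ and $\tilde P$, we find
$$\mathbb EZ^2\le a^2\,\mathbb E2^{|P\cap\tilde P|}\le a^2(1+r/n)^r=(1+o(1))a^2.$$
By Chebyshev's inequality, $Z\ge a/2$ with probability $1-o(1)$. Some $P$ then satisfies
$$|y+v_P|^2\le2d^{-8}\log(2/a)\le d^{-4}.$$
Together with the points chosen in the first stage, it forms the required $M$-subset. ∎
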